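# Multiple Limit Cycles of Three Competing Species under Arbitrarily Weak Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When selection is weak, competitive Lotka–Volterra models are often replaced by replicator dynamics at a fixed population size. For two species this gives the correct competition scenario whatever the birth rates. We show that the reduction does not extend to three species, for which replicator dynamics has no limit cycles. In the deterministic model, every triple of pairwise distinct birth rates, however close together, admits arbitrarily small selection coefficients that produce at least four hyperbolic limit cycles. An open set of birth rates admits at least six. We also prove that the fixed-size limit of the model, with the distinct birth rates retained, has at most one limit cycle near a Hopf point. The additional cycles therefore require the small variation of the population size. The proofs use an exact balance law and a polynomial recursion, and can be checked by hand.

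## I. Introduction

Evolutionary game theory follows the frequencies of competing types and holds their total number fixed. Lotka–Volterra models let births and deaths determine that number. In units of a common carrying capacity, their mean field equations are

$$
\dot c_i=\mu_i c_i\Big(1-c_T+\sum_{j}\beta_{ij}c_j\Big),\qquad c_T=\sum_j c_j . \tag{1}
$$

Here $\mu_i>0$ is the birth rate of species $i$. The selection coefficients $\beta_{ij}<1$, with $\beta_{ii}=0$, measure the departure from neutral competition.

The two descriptions are expected to meet when $|\beta_{ij}|\ll1$ [1–3]. Chotibut and Nelson [1] call this regime, with $c_T\approx1$, the *replicator condition*. For two species and any ratio of birth rates, they recovered in it the competition scenarios of replicator dynamics. The failures of the fixed-size description that they identified require either strong selection or number fluctuations [1,4].

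To leading order in $\beta$, the total population stays at $c_T=1$, and the frequencies $f_i=c_i/c_T$ obey

$$
\dot f_i=\mu_i f_i\left[(\beta f)_i-\frac{\sum_j\mu_jf_j(\beta f)_j}{\sum_j\mu_jf_j}\right]. \tag{2}
$$

For two species, Eq. (2) is the replicator equation multiplied by a positive function. For equal birth rates, the frequencies in Eq. (1) obey the replicator equation exactly, after a change of time. With three strategies, that equation has no isolated periodic orbit [5].

In this paper we ask whether the correspondence survives for three species with unequal birth rates. Say that $\mu=(\mu_1,\mu_2,\mu_3)$ *supports $k$ cycles under weak selection* if there are matrices $\beta$ arbitrarily close to zero for which Eq. (1), with exactly these birth rates, has at least $k$ hyperbolic limit cycles in the positive octant.

**Theorem 1.** *(a) Every triple of pairwise distinct positive birth rates supports four cycles under weak selection.*

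*(b) A nonempty open set of triples supports six.*

In both cases half of the cycles we construct are attracting. Keeping the unequal birth rates while fixing the population size does not account for them.

**Theorem 2.** *Let the three birth rates be pairwise distinct. Suppose that, for $\beta=\beta^0$, Eq. (2) has an interior fixed point with nonzero purely imaginary eigenvalues. Then some neighborhood of this point contains at most one limit cycle of Eq. (2), for every $\beta$ near $\beta^0$.*

Limit cycles of three competitors have long been studied without restrictions on the parameters. Zeeman [6] determined the classes in which Hopf bifurcations occur. Hofbauer and So [7] found two cycles, and Refs. [8,9] found four. Recently Wang, Shao and Dai [10] and Li, Tian and Yu [11] reached nine. We do not improve that unrestricted count. Those constructions choose the birth rates together with the interactions, whereas testing the replicator condition requires holding the birth rates fixed and sending $\beta$ to zero. To our knowledge, no earlier result gives multiple cycles in this limit, or for every triple of distinct birth rates.

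Melnikov integrals were applied to three-dimensional Lotka–Volterra systems by Bobieński and Żołądek [12]. Our coordinates are a form of Jacobi's elliptic coordinates, and the encoding of a state by the residues of a rational function follows Moser's treatment of the Toda lattice [13]. The method of counting small cycles is Bautin's [14].

Section II rewrites the model as an equation for a cubic polynomial. Section III treats a fixed population size and proves Theorem 2. Section IV lets the size vary and proves Theorem 1, and Sec. V discusses the results. Appendices A–C contain the calculations used in Sec. IV.

## II. Competitive Lotka–Volterra Model in Polynomial Form

### A. The state as a cubic polynomial

Order the birth rates so that $\mu_1<\mu_2<\mu_3$, and put $\mu_0=0$. For $a\in(\mu_1,\mu_2)$ and $b\in(\mu_2,\mu_3)$, define

$$
\zeta_k=\frac{\mu_k-a}{b-a},\qquad S(z)=\prod_{k=0}^3(z-\zeta_k)=z^4+s_3z^3+s_2z^2+s_1z+s_0 . \tag{3}
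$$

Then $\zeta_0<\zeta_1<0<\zeta_2<1<\zeta_3$, so $S(0)>0>S(1)$. We call a monic quartic with roots in this order *admissible*. We choose the unit of time so that $\mu_i=\zeta_i-\zeta_0$, and write $P(z)=z(z-1)$.

To densities $x=(x_1,x_2,x_3)$ associate the polynomial $F$ given by

$$
\frac{F(z)}{S(z)}=\sum_{k=0}^3\frac{x_k}{z-\zeta_k},\qquad x_0\equiv-1 . \tag{4}
$$

It is affine in $x$, and its coefficient of $z^3$ is the excess population $\eta=x_1+x_2+x_3-1$. On the simplex $\eta=0$,

$$
F(z)=\bar\mu\,(z-p)(z-q),\qquad \bar\mu=\sum_{i=1}^3\mu_ix_i .
$$

The roots $(p,q)$ serve as coordinates. The point $(p,q)=(0,1)$ is

$$
x_i^*=-\frac{P(\zeta_i)S'(\zeta_0)}{P(\zeta_0)S'(\zeta_i)}>0 .
$$

Every interior point of the simplex arises as $x^*$ in this way, with $a$ and $b$ the two zeros of $\sum_i\mu_ix_i^*/(z-\mu_i)$.

### B. Equation of motion

Let $w,l_0,l_1$ be functions of $x$, and consider

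$$
\dot x_k=x_k\,[K(\zeta_k)-K(\zeta_0)],\qquad K(z)=wz+\frac{S(0)l_0}{z}+\frac{S(1)l_1}{z-1}. \tag{5}
$$

Then

$$
\dot F=[K-K(\zeta_0)]F-SV,\qquad V(z)=w\eta+\frac{l_0F(0)}{z}+\frac{l_1F(1)}{z-1}. \tag{6}
$$

Indeed, after division by $S$, both sides vanish at infinity and have the same simple poles and residues. The roots of $F$ therefore move according to

$$
\dot p=\frac{S(p)V(p)}{F'(p)},\qquad \dot q=\frac{S(q)V(q)}{F'(q)} . \tag{7}
$$

## III. Dynamics at a Fixed Population Size

We now prove Theorem 2. Take $x=f$, and let $x^*$ be the fixed point. Equation (2) says that $d\ln x_i/dt$ is a linear function of $x-x^*$, plus the multiple of $\mu_i$ that keeps $\eta=0$.

The functions $1,z,1/z,1/(z-1)$ form a basis of the functions on the four roots of $S$. Also, $F(0)$ and $F(1)$ are affine coordinates on the simplex, centered at $x^*$. Hence Eq. (2) has the form (5) with

$$
l_j=A_{j0}F(0)+A_{j1}F(1),\qquad w=\frac{l_0F(0)+l_1F(1)}{\bar\mu}.
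$$

The formula for $w$ comes from the coefficient of $z^3$ in Eq. (6). The quantities $a,b,A$ depend analytically on $\beta$, and we treat them as independent parameters.

Set

$$
Y_0=\sum_k\frac{\zeta_k-1}{S'(\zeta_k)}\ln|x_k|,\qquad Y_1=-\sum_k\frac{\zeta_k}{S'(\zeta_k)}\ln|x_k| .
$$

The residue theorem gives $\dot Y_j=l_j$ for any choice of $l_0,l_1$. Thus $(Y_0,Y_1)$ are local coordinates, and Eq. (6) yields

$$
\frac{\partial F(z)}{\partial Y_j}=\frac{S(j)F(z)-F(j)S(z)}{z-j}-\frac{S(j)F(z)}{\zeta_0-j}+\frac{(z-\zeta_0)F(j)F(z)}{\bar\mu}. \tag{8}
$$

In the coordinates $F(0),F(1)$, the Jacobian at $x^*$ is consequently $J_{jk}=-\bar\mu(x^*)|S(j)|A_{jk}$.

The first two terms of Eq. (8) are affine in $x$. Since $A$ is invertible, an affine function vanishing at $x^*$ is a combination of $\dot Y_0$ and $\dot Y_1$. By Eq. (5), $w$ is also a total time derivative. The divergence in the coordinates $Y$ therefore equals

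$$
\operatorname{tr}J+\dot\Psi+\frac{F(1)\,[A_{01}F(0)+A_{11}F(1)]}{\bar\mu} \tag{9}
$$

for some analytic function $\Psi$.

Suppose that $\operatorname{tr}J=0<\det J$, which forces $A_{01}A_{10}<0$. The return map on a ray from $x^*$ has the form $\Pi(y)=y+\ell y^3+O(y^4)$. By Liouville's formula, the integral of the divergence over one turn is $4\ell y^2+O(y^3)$. The term $\dot\Psi$ contributes only $O(y^3)$.

On a linearized orbit, the averages of $F(0)^2$, $F(0)F(1)$ and $F(1)^2$ are in the ratio $J_{01}:J_{11}:-J_{10}$. Equation (9) then shows that $\ell$ is a nonvanishing multiple of $A_{11}(A_{01}-A_{10})$, and hence of $A_{11}$.

If also $A_{11}=0$, then $A_{00}=0$. In that case Eq. (7) conserves $\psi(p)+\psi(q)$, where $\psi'=P/[(A_{01}(z-1)+A_{10}z)S]$. Thus $\Pi(y)\equiv y$.

Near the given parameters we may therefore write

$$
\Pi(y)-y=(\operatorname{tr}J)\,y\,G_0+A_{11}\,y^3\,G_1 ,
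$$

where $G_0,G_1$ are analytic in $y$ and the parameters, and do not vanish. The function $y^2G_1/G_0$ is strictly monotone for small $y>0$, uniformly in nearby parameters. So $\Pi$ has at most one isolated positive fixed point there. This proves Theorem 2. ∎

## IV. Limit Cycles with a Varying Population Size

### A. A balance law and its average

Fix an admissible $S$, a number $\nu>1$ and real constants $d_0,d_1$. In Eq. (5) take

$$
w=-\eta,\qquad l_0=\varepsilon\nu\,[F(1)+\varepsilon d_0F(0)],\qquad l_1=\varepsilon(\nu-1)\,[-F(0)+\varepsilon d_1F(1)] . \tag{10}
$$

These functions are affine in $x$, so we obtain a Lotka–Volterra system

$$
\dot x_i=\mu_i^\varepsilon x_i\Big(1-\sum_ja_{ij}x_j\Big),\qquad \mu_i^\varepsilon=\zeta_i-\zeta_0+O(\varepsilon),\quad a_{ij}=1+O(\varepsilon).
$$

The substitution $c_j=a_{jj}x_j$ turns it into Eq. (1), with $\beta_{ij}=1-a_{ij}/a_{jj}=O(\varepsilon)$.

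Put $R(z)=(z-\nu)S(z)$. When $S(\nu)\ne0$, define near $x^*$

$$
H=\sum_{R(\zeta)=0}\frac{P(\zeta)}{R'(\zeta)}\ln|F(\zeta)|+\text{const},\qquad H(x^*)=0 .
$$

The function $P[K-K(\zeta_0)]/R$ has poles only at the roots of $R$ and is $O(z^{-2})$ at infinity. Its residues sum to zero, so Eq. (6) gives $\dot H=-P(\nu)V(\nu)/F(\nu)$. This is the exact balance law

$$
\dot H=\frac{P(\nu)}{F(\nu)}\Big[\eta^2-\varepsilon^2d_0F(0)^2-\varepsilon^2d_1F(1)^2\Big]. \tag{11}
$$

The excess population enters only through $\eta^2$, which will be comparable to the other two terms.

On the simplex, $H=\psi(p)+\psi(q)$, where now $\psi'=P/R$. We use the primitive that vanishes at $0$ for $p$, and the one that vanishes at $1$ for $q$. Both

$$
\psi''(0)=\frac1{\nu S(0)}\qquad\text{and}\qquad \psi''(1)=\frac1{(1-\nu)S(1)}
$$

are positive. The levels $H=h$ with $0<h<h_*$ are therefore ovals around $x^*$, where $h_*$ is locally uniform in the parameters. This planar description also makes sense when $S(\nu)=0$.

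Summing Eq. (5) over the species gives

$$
\dot\eta=-[\bar\mu+O(\varepsilon)]\,\eta-\varepsilon F(0)F(1)+O(\varepsilon^2).
$$

At $\varepsilon=0$, the simplex consists of normally attracting fixed points. By Fenichel's theorem [15], a compact disc of such points persists as a locally invariant attracting surface. This surface is $C^m$ jointly in the point and the parameters, for any fixed finite $m$. On it,

$$
\eta=-\varepsilon\bar\mu P(p)P(q)+O(\varepsilon^2).
$$

In the slow time $d\tau=\varepsilon\bar\mu\,dt$, Eq. (7) becomes, up to $O(\varepsilon)$,

$$
\frac{dp}{d\tau}=\frac{R(p)P(q)}{p-q},\qquad \frac{dq}{d\tau}=\frac{R(q)P(p)}{q-p}. \tag{12}
$$

This flow runs around the ovals. By Eq. (11), one turn of the full system changes $H$ by $\varepsilon P(\nu)M(h)+O(\varepsilon^2)$, where

$$
M(h)=\oint_{H=h}\frac{P(p)^2P(q)^2-d_0\,p^2q^2-d_1\,(p-1)^2(q-1)^2}{(p-\nu)(q-\nu)}\,d\tau . \tag{13}
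$$

The error estimate holds in $C^1$ on compact subintervals of $(0,h_*)$, locally uniformly in the parameters.

**Lemma 1.** *Suppose that $M$ has alternating signs at $k+1$ successive points of $(0,h_*)$. Then the birth rates $\zeta_i-\zeta_0$, and all nearby birth rates, support $k$ cycles under weak selection.*

*Proof.* The hypothesis survives small changes of the parameters. We may therefore assume $S(\nu)\neq0$, and it suffices to treat the given birth rates.

The integral multiplying $-d_0$ in Eq. (13) is positive. By Sard's theorem, an arbitrarily small change of $d_0$ makes all zeros of $M$ in $(0,h_*)$ simple. Take $k$ consecutive zeros. For small $\varepsilon>0$, each gives a hyperbolic periodic orbit, which is attracting when $M'<0$ at the zero.

Finally, the implicit function theorem provides an $O(\varepsilon)$ change of $\zeta_1,\zeta_2,\zeta_3$ that makes the $\mu_i^\varepsilon$ exactly the prescribed birth rates. The cycles persist because the estimates are uniform. ∎

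### B. Expansion about the coexistence point

Replace $\nu,d_0,d_1$ by $r\in(0,1)$, $\alpha$ and $\omega$, where

$$
\nu=\frac1{1-r},\qquad d_0=(2\omega-1)(\nu-1)S(1)-\alpha,\qquad d_1=(2\omega-1)\nu S(0). \tag{14}
$$

For a function $\varphi$ analytic near $0$ and $1$, let

$$
D\varphi=\frac{\varphi(z)-(1-z)\varphi(0)-z\varphi(1)}{P(z)} .
$$

Define polynomials $Q_n$ by

$$
Q_0=z+\kappa,\qquad Q_{n+1}=D\big[(RQ_n)'\big],\qquad \kappa=1+\frac34\Big(s_3-\frac r{1-r^2}\Big).
$$

Finally, set $L_0=\alpha$, $L_1=r-(1+r)\omega$, and

$$
L_2=(1+2r)S'(0)+r(2+r)S'(1)+(1-r)[S(1)+rS(0)], \tag{15}
$$

$$
L_{n+3}=(RQ_n)'(0)+r\,(RQ_n)'(1)\qquad(n\ge0). \tag{16}
$$

In particular,

$$
\begin{aligned}
-(1-r)L_3={}&S(0)+r^2S(1)+\kappa\,[S'(0)-(1-r)S(0)]\\
&+r(1+\kappa)\,[rS'(1)-(1-r)S(1)] .
\end{aligned}\tag{17}
$$

**Lemma 2.** *If $L_j=0$ for all $j<k$, then $M(h)=C_kL_kh^{k+1}+O(h^{k+2})$, where $C_0>0$ and $C_k<0$ for $k\ge1$.*

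The proof is in Appendix A.

We use the lemma as follows. Start from parameters with $L_0=\dots=L_{k-1}=0$ and $M\not\equiv0$, and pick $h_k$ with $M(h_k)\neq0$. Perturb $L_{k-1}$, keeping the lower coefficients zero, so that $M$ has the opposite sign at some $h_{k-1}<h_k$. A sufficiently small perturbation preserves the sign at $h_k$. Continue with $L_{k-2},\dots,L_0$. If each coefficient can be given either sign in its turn, Lemma 1 yields $k$ cycles.

### C. Six limit cycles

For $n\geq2$, $L_n$ is polynomial in the coefficients of $S$ and rational in $r$, with poles at most at $r=\pm1$. Although the dynamics requires $r>0$, we can therefore solve the equations $L_n=0$ at $r=0$ and continue the solution.

**Lemma 3.** *Let $r=0$, and let $S$ be any monic quartic with complex coefficients. Then $L_2=L_3=0$ if and only if, for some $u$ and $\sigma$,*

$$
s_3=\tfrac43u,\quad s_2=-1-\tfrac43u-(1+3u)\sigma,\quad s_1=u\sigma,\quad s_0=(1+u)\sigma . \tag{18}
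$$

*In that case*

$$
L_4=-u\sigma\Delta,\qquad \Delta=\tfrac13(1+u)(15+16u)-(4+3u)\sigma . \tag{19}
$$

*If also $\Delta=0$, then*

$$
L_5=\tfrac13u\sigma^2\,(15-19u-35u^2). \tag{20}
$$

*If in addition $35u^2+19u=15$, then $L_6\ne0$.*

The proof is in Appendix B. Take

$$
u=\frac{\sqrt{2461}-19}{70},\qquad \sigma=\frac{(1+u)(15+16u)}{3(4+3u)} .
$$

Both numbers are positive, and

$$
S(-1)=-3u\sigma-\tfrac83u<0,\qquad S(0)>0,\qquad S(1)=-u\sigma<0 .
$$

Hence $S$ is admissible. It satisfies $L_2=\dots=L_5=0\ne L_6$.

The Jacobian of $(L_2,\dots,L_5)$ with respect to $(s_0,\dots,s_3)$ is nonsingular at this point. Indeed, $L_2$ and $L_3$ have independent differentials (Appendix B) and cut out the surface (18). On this surface, $\partial_\sigma L_4=u\sigma(4+3u)\neq0$ at our point. Along the curve $\Delta=0$, the zero of $L_5$ is simple.

For small $r>0$, the implicit function theorem gives an admissible $S$ with the same properties. Set $\alpha=0$ and $\omega=r/(1+r)$. Then $L_0,\dots,L_5$ vanish and can be varied independently, while $L_6\neq0$. Section IV B gives six cycles on an open set of birth rates, which proves Theorem 1(b). ∎

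The birth rates so obtained are approximately in the ratio $1:1.68:2.19$.

### D. Four limit cycles for prescribed birth rates

Fix $\mu_1<\mu_2<\mu_3$. Through Eq. (3), the $L_n$ with $n\ge2$ become functions of $(a,b,r)$. We first look for a sign change of $L_3$ on the set $L_2=0$.

Begin on the boundary $a=\mu_2$, where $S(0)=0$ and $S'(0)<0$. Let $b$ decrease from $\mu_3$ toward the critical point $b_c\in(\mu_2,\mu_3)$ of $\prod_{k=0}^3(z-\mu_k)$. Along this path, $S(1)\le0<S'(1)$.

As a quadratic in $r$, $L_2$ has constant term $S(1)+S'(0)<0$ and leading coefficient $S'(1)>0$. It therefore has a unique positive root $r(b)$, which is simple. At that root, provided $r\ne1$, eliminating $S'(1)$ from Eq. (17) gives

$$
(2+r)(1-r)L_3=-S'(0)E+\frac{rS(1)}{2(1+r)}\Big[(3+r)E+(2+r)(1-r)(3+2r)\Big], \tag{21}
$$

where

$$
E=\tfrac12\big[3(2+s_3)(1-r^2)-(2+r)(1+2r)\big].
$$

At $b=\mu_3$ we have $S(1)=0$. Put $n=2+s_3=1-\zeta_0-\zeta_1$. Then

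$$
S'(1)=(1-\zeta_0)(1-\zeta_1)<n^2,\qquad S'(0)=n-S'(1).
$$

The equation $L_2=0$ becomes $(1-r^2)S'(1)=(1+2r)n$. Hence $r<1$ and

$$
2E=(1+2r)\Big[\frac{3n^2}{S'(1)}-2-r\Big]>0 .
$$

By Eq. (21), $L_3>0$ at the start of the path.

Near $b_c$, the value of $L_2$ at $r=1$ is $3[S'(0)+S'(1)]<0$, so $r(b)>1$ there. Since $E<0$ when $r=1$, the function $E$ vanishes before $r(b)$ first reaches $1$. At that point $S(1)<0$, and Eq. (21) gives $L_3<0$.

Thus $L_3$ has opposite signs at the ends of a closed subinterval of $(\mu_2,\mu_3)$ on which $0<r(b)<1$. The same holds for every $a$ slightly below $\mu_2$, where $S$ is admissible. For each such $a$, the analytic function $b\mapsto L_3(a,b,r(a,b))$ has a zero at which it changes sign. It remains to show that $M$ does not vanish identically at all these points.

**Lemma 4.** *For fixed pairwise distinct positive birth rates, the equations $L_2=\dots=L_6=0$ have only finitely many solutions with $a\ne b$ and $0<r<1$.*

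The proof is in Appendix C. We have found infinitely many sign changes, so at one of them $L_4,L_5,L_6$ are not all zero. With $L_0=L_1=0$, Lemma 2 gives $M\not\equiv0$ there.

Now apply Sec. IV B with $k=4$. First vary $b$ along $L_2=0$, then vary $r$, keeping $\omega=r/(1+r)$ in both steps. Then vary $\omega$, and finally $\alpha$. These changes give either sign to $L_3,L_2,L_1,L_0$ in turn, and leave the birth rates fixed. This proves Theorem 1(a). ∎

## V. Conclusions

The replicator condition of Ref. [1] does not by itself justify a fixed population size once a third species is present. With equal birth rates, the frequencies have no limit cycle. With any three distinct birth rates, four cycles occur at arbitrarily weak selection, and for suitable birth rates six occur.

In our examples, the limit of $\beta/\varepsilon$ turns Eq. (2) into the flow (12), up to a change of time, and Theorem 2 applies at its center. We can fix the neighborhoods in that theorem first, and then choose the levels $h_j$, the perturbations and $\varepsilon$ small. Equation (1) then has four or six cycles in a region of frequencies where Eq. (2), with the same $\mu$ and $\beta$, has at most one. The difference comes from the term $\eta^2$ in Eq. (11).

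The selection coefficients in these examples are finely tuned, and we do not claim that four and six are the largest possible counts. We have not treated the case of exactly two equal birth rates. All results concern the mean field equations. How several attracting cycles affect fixation probabilities and fixation times in a finite population remains open.

## Appendix A: Expansion of the averaged balance law

We prove Lemma 2. Morse coordinates for $H$ show that $M$ is analytic at $0$, say $M(h)=\sum m_nh^n$. Its coefficients can be read from

$$
\hat M(\theta)=\int_0^{h_*}e^{-h/\theta}M(h)\,dh\sim\sum_n n!\,m_n\theta^{n+1}\qquad(\theta\to0^+).
$$

All identities between integrals below hold up to exponentially small terms.

For a small fixed $\delta$ and $j=0,1$, define

$$
I_j(\varphi)=\int_{j-\delta}^{j+\delta}\varphi\,e^{-\psi/\theta}dz,\qquad [\varphi,\tilde\varphi]=I_0(\varphi)I_1(\tilde\varphi)-I_1(\varphi)I_0(\tilde\varphi).
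$$

Integration by parts gives

$$
I_j(\varphi\psi')=\theta I_j(\varphi'),\qquad\text{and in particular}\qquad I_j(\psi')=0 . \tag{A1}
$$

Write $\hat M=\hat M_*-d_0\hat M_0-d_1\hat M_1$, following the three terms of Eq. (13). By Eq. (12),

$$
dH\,d\tau=\frac{p-q}{R(p)R(q)}\,dp\,dq .
$$

Each term therefore has the form $[z\varphi,\varphi]=[(z-\nu)\varphi,\varphi]$, with $(z-\nu)\varphi/\psi'$ equal to $P$, $z/(z-1)$ and $(z-1)/z$, respectively. Set

$$
\chi=\frac{\psi'}{z-\nu},\qquad g=\Big(\frac P{z-\nu}\Big)'=1-\frac{P(\nu)}{(z-\nu)^2}.
$$

Partial fractions and Eq. (A1) give

$$
\hat M_*=\theta^2[2z-1,g],\qquad \hat M_0=\frac1r\Big[\frac{\psi'}{z-1},\chi\Big],\qquad \hat M_1=-r\Big[\frac{\psi'}z,\chi\Big].
$$

Equation (A1) also gives $[(z-\nu)^{-2},\chi]=0$. Into this we insert

$$
\frac1{(z-\nu)^2}=\psi'\left(z+\text{const}+\frac{S(0)}{\nu z}-\frac{S(1)}{(\nu-1)(z-1)}+\frac{S(\nu)}{P(\nu)(z-\nu)}\right).
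$$

Since $[z\psi',\chi]=\theta^2[1,g]/P(\nu)$, the result is

$$
(\nu-1)S(1)\hat M_0+\nu S(0)\hat M_1=\theta^2[1,g].
$$

With the parameters (14), we conclude that

$$
\hat M=\alpha\hat M_0+2\theta^2\,[z,1]\,\Phi(g),\qquad \Phi(\varphi)=\frac{[z-\omega,\varphi]}{[z,1]} . \tag{A2}
$$

By Laplace's method, $\hat M_0/\theta^2$ has a positive limit and $[z,1]/\theta$ has a negative limit. This gives the case $k=0$.

The functional $\Phi$ satisfies $\Phi(1)=1$ and $\Phi(z)=\omega$. Since $P=R\psi'$, it also satisfies $\Phi(P\varphi)=\theta\,\Phi((R\varphi)')$. Hence

$$
\Phi(\varphi)=\langle\varphi\rangle+\theta\,\Phi\big((R\,D\varphi)'\big),\qquad \langle\varphi\rangle=(1-\omega)\varphi(0)+\omega\varphi(1). \tag{A3}
$$

We have $\langle g\rangle=L_1/(\nu-1)$, which gives the case $k=1$.

Now suppose $L_0=L_1=0$, so that $\omega=r/(1+r)$. Put $\lambda=P(\nu)/P'(\nu)=r/(1-r^2)>0$. A direct calculation gives

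$$
Dg=\frac1{\lambda(z-\nu)}-\frac1{(z-\nu)^2},\qquad
\lambda(R\,Dg)'=\Big(S-\frac{\lambda S}{z-\nu}\Big)'=G-\frac{S(\nu)}{P'(\nu)}\,g ,
$$

where $G=4z^3+3(s_3-\lambda)z^2+\cdots$ is a cubic polynomial. Thus $DG=4Q_0$. Evaluation at $0$ and $1$, together with $\langle g\rangle=0$, gives $\langle G\rangle=L_2/(1+r)^2$. Iterating Eq. (A3), we obtain the asymptotic series

$$
\Big(\lambda+\theta\,\frac{S(\nu)}{P'(\nu)}\Big)\Phi(g)=\theta\,\Phi(G)\sim\frac{\theta L_2}{(1+r)^2}+\frac4{1+r}\sum_{n\ge3}\theta^{n-1}L_n .
$$

Together with Eq. (A2), this proves the cases $k\ge2$. ∎

## Appendix B: The coefficients at $r=0$

We prove Lemma 3. At $r=0$ we have $R=(z-1)S$. Put $U_n=(z-1)Q_n$ and $u=3s_3/4$. For a polynomial $U$ with $SU=\sum_j\gamma_jz^j$, define

$$
\Lambda U=\gamma_1,\qquad \mathcal AU=\sum_{j\ge3}j\gamma_j\,(z^{j-2}-1).
$$

Since $(z-1)Dz^m=z^{m-1}-1$ for $m\geq1$, the recursion becomes

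$$
U_0=(z^2-1)+u(z-1),\qquad U_{n+1}=\mathcal AU_n,\qquad L_{n+3}=\Lambda U_n . \tag{B1}
$$

The first two coefficients are

$$
L_2=S(1)+s_1,\qquad L_3=us_0-(1+u)s_1 .
$$

Their common zeros are given by Eq. (18). Their differentials are independent, because only $L_2$ contains $s_2$ and $dL_3\neq0$.

On the surface (18),

$$
\Lambda(z-1)=\sigma,\qquad \Lambda(z^m-1)=-u\sigma\quad(m\ge2). \tag{B2}
$$

With $B=7+8u+9u\sigma$, the relevant coefficients of $SU_0$ are

$$
\gamma_6=1,\quad \gamma_5=\tfrac73u,\quad \gamma_4=\tfrac43u^2-\tfrac73u-2-(1+3u)\sigma,\quad \gamma_3=-\tfrac13uB .
$$

It follows that

$$
U_1=6W+\Delta\,(z^2-1)-BU_0,\qquad W=(z^4-z^2)+v(z^3-z^2),\qquad v=\tfrac{35}{18}u .
$$

Applying $\Lambda$ gives Eq. (19).

For $U=z^m-z^2$ with $m\ge3$, we have $\gamma_2=-s_0$ and $\gamma_3=s_0\delta_{m3}-s_1$. Differentiating $SU$ at $1$ gives $\sum_{j\ge3}j\gamma_j=(m-2)S(1)+2s_0$. By Eq. (B2),

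$$
\Lambda\mathcal A(z^m-z^2)=\sigma^2w_m,\qquad w_m=3(1+u)^2\delta_{m3}-5u+(m-7)u^2 .
$$

Since $w_4+vw_3=u(15-19u-35u^2)/18$, we find

$$
L_5=\tfrac13u\sigma^2(15-19u-35u^2)+\Delta\,\Lambda\mathcal A(z^2-1)-BL_4 . \tag{B3}
$$

For $\Delta=0$ this is Eq. (20).

Finally, suppose that $\Delta=0$ and $35u^2+19u=15$. Then $\sigma\neq0$ and $L_6=6\Lambda\mathcal A^2W$. Writing $SW=\sum_j\bar\gamma_jz^j$, we have

$$
\mathcal AW=\sum_{m=3}^6(m+2)\,\bar\gamma_{m+2}\,(z^m-z^2)+T,
$$

where $T$ has degree at most two and vanishes at $1$. The condition $L_5=0$ gives $\Lambda T=0$. So $T$ is a multiple of $U_0$, and $\Lambda\mathcal AT=0$. Therefore

$$
L_6=6\sigma^2\,(5\bar\gamma_5w_3+6\bar\gamma_6w_4+7\bar\gamma_7w_5+8w_6),
$$

with

$$
\bar\gamma_5=s_1+vs_2-(1+v)s_3,\qquad \bar\gamma_6=s_2+vs_3-1-v,\qquad \bar\gamma_7=s_3+v .
$$

At the positive root, $u\approx0.437264$ and $\sigma\approx1.983912$, which give

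$$
(\bar\gamma_5,\bar\gamma_6,\bar\gamma_7)\approx(-5.45668,\,-7.52394,\,1.43325).
$$

The four terms in the formula for $L_6/(6\sigma^2)$ lie within $0.01$ of $-88.56$, $124.59$, $-25.77$ and $-19.02$. Their sum lies between $-9$ and $-8$, so $L_6\ne0$. The value at the other root is its conjugate in $\mathbb Q(\sqrt{2461})$, and is also nonzero. ∎

## Appendix C: Degenerate parameters at fixed birth rates

We prove Lemma 4. Let $Z$ be the complex algebraic set $L_2=\dots=L_6=0$ in the domain $a\ne b$, $r\ne\pm1$. If the lemma fails, some point of $Z$ with $0<r<1$ lies on an irreducible algebraic curve contained in $Z$. On the smooth compact model of that curve, $r$ and the four roots $\zeta_k$ are meromorphic functions.

*Step 1. No root has a pole at a point where $r\in[0,1)$.*

We have $\zeta_k-\zeta_l=(\mu_k-\mu_l)/(b-a)$, so if two roots are finite then all are. At a pole, $S$ divided by the product of its unbounded roots therefore tends, up to sign, to $1$ or to a linear polynomial $z-y$.

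Equation (15) is linear in $S$. It excludes the constant and forces $y=(2+r)/(1-r)\ge2$. For $S=z-y$, the right side of Eq. (17) is

$$
-y+r^2(1-y)+(3+r)\kappa+r(1+3r)(1+\kappa).
$$

The coefficient of $\kappa$ is positive. Hence $L_3=0$ forces $\kappa$ to have a finite real limit, and that limit must exceed $-1$.

On the other hand, $s_3=-4\zeta_k+\text{const}/(b-a)$, where $\zeta_k\to y$ is the bounded root and $1/(b-a)$ has a pole. Finiteness of $\kappa$ requires the constant to vanish. Then $s_3\to-4y\le-8$, so the limit of $\kappa$ is at most $-5$. This is a contradiction.

*Step 2. The curve passes through an even quartic at $r=0$.*

If $r$ were constant, Step 1 would make all the roots constant, and hence also $a$ and $b$. So $r$ is nonconstant and has a zero.

At that zero the roots are finite, and they are either distinct or all equal. Lemma 3 gives $u\sigma=0$, so $S(1)=S'(0)=0$. This excludes a fourfold root. The roots are thus distinct, which excludes $\sigma=0$. Hence $u=0$ and

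$$
S=(z^2-1)(z^2-\sigma),\qquad \sigma\ne0,1 .
$$

In particular $a$ and $b$ are finite and distinct, and we have found a nonisolated point of $Z$.

*Step 3. Such a point is isolated.*

For $n\geq3$, regard $L_n$ as a polynomial in $(R,\kappa,r)$. Consider the family with $\kappa=1$ and $R=(z-1)\tilde S$, where $\tilde S$ is even. The recursion (B1), with $\tilde S$ in place of $S$, makes every $U_n$ even. Thus

$$
L_{n+3}=r\,\tilde S(1)\,Q_n(1)
$$

on this family. The differential of this expression vanishes at our point, where $r=\tilde S(1)=0$.

A general variation $(\delta S,\delta r)$ gives

$$
\delta R=(z-1)\big[\delta S-(z+1)(z^2-\sigma)\,\delta r\big],\qquad \delta\kappa=\tfrac34(\delta s_3-\delta r).
$$

It is tangent to the family when

$$
\delta s_3=\delta r,\qquad \delta s_1=-\sigma\,\delta r . \tag{C1}
$$

So $dL_3,dL_4,dL_5$ vanish on the subspace (C1), which has codimension two.

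These differentials have rank at least two. First, $dL_3$ is nonzero and vanishes on the direction $\partial_u$ of the surface (18). If $\Delta\ne0$, Eq. (19) gives $\partial_uL_4\neq0$. If $\Delta=0$, Eq. (B3) gives $\partial_uL_5=5\sigma^2\ne0$, because $\Lambda\mathcal A(z^2-1)=L_4=0$ at $u=0$. Their common kernel is therefore exactly (C1).

With the birth rates fixed, a change of $(a,b)$ translates and dilates the roots, so

$$
\delta S=\xi\,S'+\xi'\,(zS'-4S).
$$

Then $\delta s_3=4\xi$ and $\delta s_1=-2(1+\sigma)\xi$. Since $\sigma\ne1$, Eq. (C1) forces $\xi=\delta r=0$. The remaining condition $dL_2=\xi'S'(1)=0$ forces $\xi'=0$.

The differentials of $L_2,\dots,L_5$ in $(a,b,r)$ thus have no common null vector. The point is isolated in $Z$, contrary to Step 2. ∎
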